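\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mass}{mass}

\title{Softmax is $1/2$-Lipschitz: A proof without matrices for all $\ell_p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax turns scores into probabilities in classifiers, attention layers and stochastic policies, and its Lipschitz constant enters many stability guarantees. Nair proved that this constant equals $1/2$ in every $\ell_p$ norm, by bounding two operator norms of the Jacobian and interpolating between them. We give a simpler proof, directly from the definition of softmax. It needs no Jacobian formula, matrix norm estimate, interpolation theorem or H\"older inequality. The constant arises as $\frac14\cdot 2$. The first factor comes from $z(1-z)\le\frac14$, through a known total variation bound that we reprove in two displayed lines. The second comes from swapping two coordinates and using the triangle inequality. We also recover Nair's description of when the constant is attained, and extend the bound to every permutation-invariant norm.
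\end{abstract}

\section{Introduction}

Many learning systems compute a list of scores and then convert it into a probability distribution. Class probabilities, attention weights and randomized strategies in games are commonly obtained in this way, using softmax. For an inverse temperature $\lambda>0$, this is the map $\sigma_\lambda:\R^n\to\R^n$ with coordinates
\begin{equation}\label{eq:softmax}
\sigma_\lambda(x)_i=\frac{e^{\lambda x_i}}{\sum_{j=1}^n e^{\lambda x_j}},\qquad i=1,\dots,n.
\end{equation}
These coordinates are positive and sum to one. The Lipschitz constant of $\sigma_\lambda$ tells us how far an error in the scores can move the distribution, so it appears in both robustness bounds and convergence proofs.

In the Euclidean norm, the bound $\lambda$ of \citet{gao2017} is widely quoted. The sharper value $\lambda/2$ follows from a Hessian bound of \citet{bohning1992} and is stated by \citet[Lemma~A25]{ramsauer2020}; see also the survey of \citet{luo2026}. \citet{nair2025} proved that $\lambda/2$ is the exact constant for every $1\le p\le\infty$.

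Nair's proof is the only one we know that treats all $p$. It computes the Jacobian and its absolute row sums, and then relies on three general facts: the formulas for the $\ell_1$ and $\ell_\infty$ operator norms, the interpolation inequality $\|M\|_p\le\|M\|_1^{1/p}\|M\|_\infty^{1-1/p}$, and the passage from a Jacobian bound to a global Lipschitz bound. We avoid all of these steps by comparing the two outputs directly. Our contributions are the following.
\begin{itemize}
\item We prove Nair's main theorem for all $n$, $p$ and $\lambda$ from three elementary inequalities. The whole argument is about as long as Nair's proof of the interpolation inequality alone.
\item We use the same inequalities to determine when the local constant equals $1/2$.
\item We show that the argument applies to all permutation-invariant norms, and that it gives the exact worst-case effect of a perturbation of any size.
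\end{itemize}

\section{Preliminaries}

Softmax is constant when $n=1$, so we assume $n\ge2$. We write $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis and $\|\cdot\|_p$ for the $\ell_p$ norm, with the convention $2^{1/\infty}=1$.

\begin{definition}[Global and local Lipschitz constants]
The Lipschitz constant $L_p$ of $\sigma_\lambda$ is the least $L$ such that $\|\sigma_\lambda(x)-\sigma_\lambda(y)\|_p\le L\|x-y\|_p$ for all $x,y$. Since $\sigma_\lambda$ is smooth, its Jacobian satisfies
\begin{equation}\label{eq:quotient}
J_{\sigma_\lambda}(x)\,v=\lim_{h\downarrow0}\frac{\sigma_\lambda(x+hv)-\sigma_\lambda(x)}{h}.
\end{equation}
The local constant at $x$ is $\|J_{\sigma_\lambda}(x)\|_p=\max_{\|v\|_p=1}\|J_{\sigma_\lambda}(x)v\|_p$.
\end{definition}

The proof measures the change in the output and the change in the input by two quantities that do not depend on $p$.

\begin{definition}[Positive mass and oscillation]
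For $u,v\in\R^n$, let
\[
\mass(u)=\sum_{i:\,u_i>0}u_i,\qquad \osc(v)=\max_i v_i-\min_i v_i.
\]
\end{definition}
For probability vectors $s$ and $t$, the number $\mass(s-t)$ is their total variation distance.

\section{Main Results}

We first state the three inequalities. Only the first concerns softmax, and only the other two involve $p$.

\begin{proposition}[Three elementary inequalities]\label{prop:three}
Let $x,y,u,v\in\R^n$, $\lambda>0$ and $1\le p\le\infty$. Then:
\begin{enumerate}
\item[(a)] $\mass\big(\sigma_\lambda(x)-\sigma_\lambda(y)\big)\le\frac\lambda4\osc(x-y)$.
\item[(b)] $\|u\|_p\le2^{1/p}\mass(u)$, provided that $\sum_iu_i=0$.
\item[(c)] $2^{1/p}\osc(v)\le2\|v\|_p$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:three} proves each part in a few lines. Part~(a) compares the odds of a single event under the two distributions. Part~(b) holds because no entry of $u$ exceeds $\mass(u)$ in size. Part~(c) compares $v$ with a copy in which two entries are swapped. Applied in the order (b), (a), (c), they give the main theorem.

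\begin{theorem}[Lipschitz bound for softmax; Theorem~1 of \citealp{nair2025}]\label{thm:main}
For all $1\le p\le\infty$, $\lambda>0$ and $x,y\in\R^n$:
\begin{enumerate}
\item[(a)] $\|J_{\sigma_1}(x)\|_p\le\frac12$.
\item[(b)] $\|\sigma_\lambda(x)-\sigma_\lambda(y)\|_p\le\frac\lambda2\|x-y\|_p$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, obtains the global bound first and the local bound as its limit. Examining equality in that proof leads to the next result, which is proved in Appendix~\ref{app:tight}.

\begin{proposition}[Tightness; Proposition~2 of \citealp{nair2025}]\label{prop:tight}
For every $1\le p\le\infty$, we have $\sup_x\|J_{\sigma_1}(x)\|_p=\frac12$, and this value is approached along $x=(0,0,-K,\dots,-K)$ as $K\to\infty$.
\begin{enumerate}
\item[(a)] If $p\in\{1,\infty\}$ or $n=2$, it is attained at $x=(\ln(n-1),0,\dots,0)$.
\item[(b)] If $1<p<\infty$ and $n>2$, it is attained at no $x\in\R^n$.
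\end{enumerate}
\end{proposition}

\begin{remark}
Proposition~\ref{prop:three}(a) is not new. It is the linear form of the sharp comparison between total variation and Hilbert's projective metric due to \citet[Theorem~5.1]{cohen2023}. That comparison is stated for softmax by \citet{somasundaram2026} and by \citet[Lemma~1]{wu2026}. The proof of Wu and Xu uses the same event as ours, namely the set of coordinates that gain probability. Parts~(b) and~(c) are routine facts about vectors. For $p=2$, the oscillation also appears in proofs that write the quadratic form of the Jacobian as a variance and apply Popoviciu's inequality \citep[e.g.,][Appendix~H]{abdous2026}. What we add is the observation that the factors $2^{1/p}$ in (b) and (c) match, so that the total variation bound already yields the sharp constant for every $p$. We have not seen this deduction elsewhere.
\end{remark}

The optimality of $\lambda/2$ can also be checked without derivatives, on a closed-form variant of Nair's numerical example.

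\begin{example}[Nearly extremal pairs]\label{ex:pair}
For $\rho>0$, take $x=(\rho,0,-K,\dots,-K)$ and $y=(0,\rho,-K,\dots,-K)$. Then
\[
x-y=\rho\,(\mathbf e_1-\mathbf e_2),\qquad
\sigma_\lambda(x)-\sigma_\lambda(y)=\frac{e^{\lambda\rho}-1}{e^{\lambda\rho}+1+(n-2)e^{-\lambda K}}\,(\mathbf e_1-\mathbf e_2).
\]
The fraction tends to $\tanh(\lambda\rho/2)$ as $K\to\infty$, and $\tanh(\lambda\rho/2)/\rho\to\lambda/2$ as $\rho\downarrow0$. So no norm admits a Lipschitz constant below $\lambda/2$. In particular, $L_p=\lambda/2$.
\end{example}

\section{Implications of the Simpler Proof}

The argument uses very little about $\ell_p$, and this leads to two extensions. Neither is needed for Theorem~\ref{thm:main}. Both are proved in Appendix~\ref{app:cor}.

\subsection{Permutation-invariant norms}

A norm is \emph{permutation-invariant} if reordering the coordinates does not change it. One example is the sum of the $k$ largest absolute entries.

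\begin{corollary}[Beyond $\ell_p$]\label{cor:perm}
In every permutation-invariant norm on $\R^n$, the Lipschitz constant of $\sigma_\lambda$ is exactly $\lambda/2$.
\end{corollary}

\subsection{Large perturbations and mixed norms}

A linear bound is wasteful for large perturbations, because the output of softmax is bounded. Using the Cohen--Fausti bound in place of Proposition~\ref{prop:three}(a) removes this loss. The input and output norms may also differ.

\begin{corollary}[Exact modulus of continuity]\label{cor:modulus}
For $1\le p,q\le\infty$ and $r>0$,
\[
\sup_{\|x-y\|_p\le r}\|\sigma_\lambda(x)-\sigma_\lambda(y)\|_q=2^{1/q}\tanh\!\big(2^{-1-1/p}\lambda r\big).
\]
Hence the Lipschitz constant of $\sigma_\lambda$ from $\ell_p$ to $\ell_q$ is $2^{1/q-1/p-1}\lambda$.
\end{corollary}

The case $(p,q)=(\infty,1)$ is contained in \citet{wu2026} and \citet{somasundaram2026}.

\section*{Conclusion}

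The probability mass that softmax moves is at most $\lambda/4$ times the oscillation of the perturbation. Together with a swap of two coordinates, this gives the constant $\lambda/2$. The proof also explains why the constant is independent of $p$: the norm enters both sides through the same number $\|\mathbf e_1-\mathbf e_2\|_p=2^{1/p}$, which cancels.

\subsubsection*{Broader Impact Statement}
This paper is purely mathematical and involves no data or experiments.

\appendix
\section{Appendix}

Appendices~\ref{app:three} and~\ref{app:main} contain the complete proof of the main theorem.

\subsection{Proof of Proposition~\ref{prop:three}}\label{app:three}

\textbf{(a)} Let $s=\sigma_\lambda(x)$ and $t=\sigma_\lambda(y)$. We may assume $s\ne t$. Put $A=\{i:s_i>t_i\}$, $a=\sum_{i\in A}s_i$ and $b=\sum_{i\in A}t_i$, so that $0<b<a<1$ and $\mass(s-t)=a-b$. Bounding the entries of $x-y$ by their maximum in the numerator and by their minimum in the denominator gives
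\begin{equation}\label{eq:odds}
\frac{a}{1-a}
=\frac{\sum_{i\in A}e^{\lambda y_i}\,e^{\lambda(x_i-y_i)}}{\sum_{j\notin A}e^{\lambda y_j}\,e^{\lambda(x_j-y_j)}}
\le e^{\lambda\osc(x-y)}\,\frac{b}{1-b}.
\end{equation}
Since $z(1-z)\le\frac14$, it follows that
\[
4(a-b)\le\int_b^a\frac{dz}{z(1-z)}=\ln\frac{a}{1-a}-\ln\frac{b}{1-b}\le\lambda\osc(x-y).
\]

\noindent\textbf{(b)} Let $m=\mass(u)$. The positive entries of $u$ sum to $m$ and the negative ones to $-m$. Thus every $|u_i|\le m$, which settles $p=\infty$. For finite $p$ we get $\sum_i|u_i|^p\le m^{p-1}\sum_i|u_i|=2m^p$.

\medskip
\noindent\textbf{(c)} Let $v'$ be $v$ with a largest and a smallest entry swapped. Then $v-v'$ has entries $\osc(v)$ and $-\osc(v)$ in those two positions and zeros elsewhere, so
\[
2^{1/p}\osc(v)=\|v-v'\|_p\le\|v\|_p+\|v'\|_p=2\|v\|_p.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

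The entries of $u=\sigma_\lambda(x)-\sigma_\lambda(y)$ sum to zero, so Proposition~\ref{prop:three} gives
\begin{equation}\label{eq:chain}
\|u\|_p\;\le\;2^{1/p}\mass(u)\;\le\;\frac\lambda4\,2^{1/p}\osc(x-y)\;\le\;\frac\lambda2\,\|x-y\|_p.
\end{equation}
This is part~(b). For $\lambda=1$, it shows that each difference quotient in \eqref{eq:quotient} has norm at most $\frac12\|v\|_p$, which gives part~(a).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Write $s=\sigma_1(x)$ and $J=J_{\sigma_1}(x)$. The quotient rule applied to \eqref{eq:softmax} gives
\[
(Jv)_i=s_i(v_i-\mu),\qquad\text{where }\mu=\sum_js_jv_j.
\]
For $x=(0,0,-K,\dots,-K)$ and $v=\mathbf e_1-\mathbf e_2$, we have $\mu=0$ and $Jv=v/(2+(n-2)e^{-K})$. With Theorem~\ref{thm:main}(a), this shows that $\|J\|_p\to\frac12$ and that the supremum is $\frac12$.

\medskip
\noindent\textbf{(a)} At the stated point, $s_1=\frac12$. The vector $J\mathbf e_1=\frac12(s_1,-s_2,\dots,-s_n)$ has $\ell_1$ norm $\frac12$. For $v=(1,-1,\dots,-1)$, the vector $Jv=(s_1,-s_2,\dots,-s_n)$ has $\ell_\infty$ norm $\frac12$. If $n=2$, then $Jv=v/2$, which covers every $p$.

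\medskip
\noindent\textbf{(b)} Suppose that $\|Jv\|_p=\frac12\|v\|_p$ for some $v\ne0$. Apply the first two inequalities of \eqref{eq:chain} to $x+hv$ and $x$, divide by $h$, and let $h\downarrow0$. With $v'$ as in Appendix~\ref{app:three}, we obtain
\[
\tfrac12\|v\|_p=\|Jv\|_p\le\tfrac14\|v-v'\|_p\le\tfrac12\|v\|_p.
\]
So $v$, $-v'$ and their midpoint all have the same norm. The $\ell_p$ norm is strictly convex for $1<p<\infty$, and therefore $v'=-v$. After scaling, this means that $v=\mathbf e_k-\mathbf e_l$ for some $k\ne l$. Replacing $v$ by $-v$ if necessary, we may assume $\mu=s_k-s_l\ge0$.

The entries of $Jv$ sum to zero, and only the $k$th is positive. Since $n>2$, we have $s_l<1-s_k$, so
\[
\mass(Jv)=s_k(1-s_k+s_l)<2s_k(1-s_k)\le\tfrac12.
\]
Proposition~\ref{prop:three}(b) now gives $\|Jv\|_p<\frac12\,2^{1/p}=\frac12\|v\|_p$, a contradiction.\hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:perm} and~\ref{cor:modulus}}\label{app:cor}

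We may assume that $u=\sigma_\lambda(x)-\sigma_\lambda(y)$ is nonzero. Let $A$, $a$, $b$ be as in Appendix~\ref{app:three}, and put $m=\mass(u)=a-b$.

\medskip
\noindent\textbf{Corollary~\ref{cor:perm}.} All vectors $\mathbf e_i-\mathbf e_j$ with $i\ne j$ have the same norm $c$. We match gains with losses proportionally, as in the usual construction of a maximal coupling:
\[
u=\sum_{i\in A}\sum_{j\notin A}\frac{u_i|u_j|}{m}\,(\mathbf e_i-\mathbf e_j).
\]
This identity holds in each coordinate because $\sum_{i\in A}u_i=\sum_{j\notin A}|u_j|=m$. The coefficients are nonnegative and sum to $m$, so $\|u\|\le cm$. The swap in Appendix~\ref{app:three} gives $c\osc(v)=\|v-v'\|\le2\|v\|$ for every $v$. Hence \eqref{eq:chain} holds in this norm with $c$ in place of $2^{1/p}$. Example~\ref{ex:pair} gives the matching lower bound.\hfill$\square$

\medskip
\noindent\textbf{Corollary~\ref{cor:modulus}.} Put $\alpha=\frac12\ln\frac{a}{1-a}$ and $\beta=\frac12\ln\frac{b}{1-b}$. By \eqref{eq:odds}, we have $0<\alpha-\beta\le\frac\lambda2\osc(x-y)$. Therefore
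\[
m=\frac{\tanh\alpha-\tanh\beta}{2}
=\frac{\sinh(\alpha-\beta)}{\cosh(\alpha-\beta)+\cosh(\alpha+\beta)}
\le\tanh\frac{\alpha-\beta}{2}
\le\tanh\frac{\lambda\osc(x-y)}{4},
\]
where the first inequality uses $\cosh(\alpha+\beta)\ge1$. This is the Cohen--Fausti bound. If $\|x-y\|_p\le r$, Proposition~\ref{prop:three} gives $\|u\|_q\le2^{1/q}m$ and $\osc(x-y)\le2^{1-1/p}r$, and the upper bound follows. Example~\ref{ex:pair} with $\rho=2^{-1/p}r$ approaches it as $K\to\infty$. The Lipschitz constant follows from $\sup_{z>0}(\tanh z)/z=1$.\hfill$\square$

\end{document}
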